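# Contraction of High-Dimensional Stochastic Gradient Descent without Differentiating the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lou, Schmidt-Hieber and Wu (2025) proved that stochastic gradient descent (SGD) with a constant learning rate contracts in the $q$-th moment of the $\ell^s$-norm, and hence has a unique stationary distribution. Their proof rests on a second-derivative computation for a nested norm. We give a short, self-contained proof in which nothing is differentiated. Hölder's inequality shows that a gradient *ascent* step expands distances. A parallelogram inequality, obtained from a one-line estimate for two real numbers, turns this into contraction of the *descent* step. The argument covers the full range of learning rates and all real $q,s\ge2$, without case distinctions. We also restore a square root missing from the published statement.

## 1 Introduction

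Stochastic gradient descent (Robbins and Monro, 1951) approximates a minimizer $\beta^*$ of $G(\beta)=\mathbb E g(\beta,\xi)$ over $\mathbb R^d$. From i.i.d. copies $\xi_k$ of $\xi$ and a starting point $\beta_0$, it computes

$$
\beta_k=F_k(\beta_{k-1}),\qquad F_k(\beta):=\beta-\alpha\nabla g(\beta,\xi_k). \tag{1}
$$

Averaged SGD (ASGD) returns $\bar\beta_k=k^{-1}\sum_{i=1}^k\beta_i$.

When the learning rate $\alpha$ is held fixed, the iterates keep fluctuating, and the first question is whether their law settles down. Li et al. (2025, Theorem 1) answer it through *geometric-moment contraction* (GMC): two runs of (1) on the same data approach each other geometrically fast in the norm $(\mathbb E|\cdot|_s^q)^{1/q}$. Taking $s\approx\log d$ gives max-norm control. Their moment, concentration and Gaussian approximation results all build on this theorem.

The work in their proof lies in a moment inequality (their Lemma 2). It is derived by differentiating $t\mapsto(\mathbb E|X+tY|_s^q)^{2/q}$ twice under the expectation. The result is split into three terms, which are estimated differently for $q\le s$ and for $q>s$. This paper replaces that computation with a scalar inequality and Minkowski's inequality.

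### 1.1 Our Contributions

**(1) A Derivative-Free Proof of Contraction.** We prove GMC from the bounds $t\le e^{t-1}$ and $\cosh t\le e^{t^2/2}$ and the inequalities of Hölder and Minkowski. Existence and uniqueness of the stationary law are proved as well *(Section 2; the entire proof is Section 7.1)*.

**(2) Moment Bounds from the Same Lemma.** The step from ascent to descent also yields explicit error bounds for SGD and ASGD *(Section 3)*.

**(3) The Optimal Constant.** Sharpening only the scalar inequality replaces $\max\{q,s\}$ by $\max\{q,s\}-1$, the value reached inside the proof of Li et al. (2025). An example shows that no smaller value is possible *(Section 4)*.

### 1.2 Related Works

*Contraction of SGD.* The closest work is Li et al. (2025), whose moment inequality extends that of Rio (2009). Li, Lou, Richter and Wu (2026) and Wu (2026) prove contraction in the Euclidean norm, with a different range of learning rates. Chandak (2026) gives elementary mean-square and concentration bounds for stochastic approximation whose mean map contracts in an arbitrary norm.

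*Uniform Smoothness.* Our tools come from Banach space geometry. Lemma 1 is a slightly weakened form of the two-point inequality of Bonami (1970) and Gross (1975). Lifting such scalar inequalities to function spaces, as in Lemma 2, is classical (Figiel, 1976; Ball, Carlen and Lieb, 1994). Lemma 3 adds a drift to the martingale arguments of Ricard and Xu (2016) and Huang et al. (2022, Lemma A.1). Durmus et al. (2021) applied the results of Huang et al. to linear stochastic approximation. Expressing monotonicity as expansion of a norm goes back to Kato (1967).

We claim no novelty for these ideas. Our contribution is to combine them for nonlinear SGD, and to observe that the constant in the theorem needs only a two-point inequality with a one-line proof.

*Iterated Random Functions.* We construct the stationary law by the standard backward iteration (Diaconis and Freedman, 1999; Wu and Shao, 2004). For ASGD we keep the three-term decomposition of Li et al. (2025) and the martingale projections used by Wu (2005).

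### 1.3 Notation

Fix real numbers $q,s\ge2$ and set

$$p:=\max\{q,s\}.$$

For $x\in\mathbb R^d$, let $|x|_s$ be its $\ell^s$-norm, and let $x^{\odot(s-1)}$ have entries $\operatorname{sgn}(x_j)|x_j|^{s-1}$. For even $s$ this is the ordinary entrywise power. For a random vector $X$, write

$$\|X\|:=(\mathbb E|X|_s^q)^{1/q},$$

and write $X\in\mathcal L^q$ if this is finite. The power mean of two numbers is $m_t(a,b):=\{(|a|^t+|b|^t)/2\}^{1/t}$. Power means, squares and square roots of vectors are taken entrywise.

We extend the samples to an i.i.d. sequence $(\xi_k)_{k\in\mathbb Z}$ and put $\mathcal F_k=\sigma(\xi_j:j\le k)$. As in Li et al. (2025), it is understood that $\nabla g$ is jointly measurable and that $G$ is differentiable with $\nabla G(\beta)=\mathbb E\nabla g(\beta,\xi)$.

## 2 Contraction and Stationarity of SGD

The hypotheses are those of Li et al. (2025), except that $s$ need not be an even integer.

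**Assumption 1 (Coercivity).** $G(\beta)\to\infty$ as $|\beta|_s\to\infty$.

**Assumption 2 (Strong convexity in $\ell^s$).** For some $\mu>0$ and all $\beta,\beta'\in\mathbb R^d$,

$$\big\langle(\beta-\beta')^{\odot(s-1)},\nabla G(\beta)-\nabla G(\beta')\big\rangle\ge\mu|\beta-\beta'|_s^s.$$

Assumption 1 serves only to provide a minimizer $\beta^*$. It satisfies $\nabla G(\beta^*)=0$, so Assumption 2 makes it unique.

**Assumption 3 (Stochastic Lipschitz continuity in $\ell^s$).** We have $M:=\|\nabla g(\beta^*,\xi)\|<\infty$, and for some $L>0$ and all $\beta,\beta'\in\mathbb R^d$,

$$\|\nabla g(\beta,\xi)-\nabla g(\beta',\xi)\|\le L|\beta-\beta'|_s.$$

**Theorem 1 (Contraction and stationarity).** *Let Assumptions 1–3 hold, and let*

$$
0<\alpha<\alpha_{s,q}:=\frac{2\mu}{pL^2},\qquad r:=1-2\mu\alpha+pL^2\alpha^2. \tag{2}
$$

*Then $0\le r<1$, and two runs of (1) with the same samples and starting points $\beta_0,\beta_0'\in\mathbb R^d$ satisfy*

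$$
\|\beta_k-\beta_k'\|^2\le r^k|\beta_0-\beta_0'|_s^2,\qquad k\ge0. \tag{3}
$$

*The recursion has exactly one stationary distribution $\pi_\alpha$. It has a finite $q$-th moment, and $\beta_k\Rightarrow\pi_\alpha$ from every starting point.*

Li et al. (2025) print (3) without the squares. Their proof establishes the squared form, and the unsquared form is false. To see this, take $d=1$ and $g(\beta,\xi)=\beta^2/2$, so that $\mu=L=1$. Each step multiplies distances by exactly $1-\alpha$, which exceeds $r$ whenever $\alpha<1/p$. Theorem 1 is their theorem with this misprint corrected.

If $s\ge\log d$, then $|x|_\infty\le|x|_s\le e|x|_\infty$, so all our bounds transfer to the max-norm.

## 3 Moment Convergence of SGD and ASGD

The proof of Theorem 1 constructs a stationary solution $\beta_k^\circ\sim\pi_\alpha$ of (1). To state two consequences, put

$$\theta:=\sqrt{\alpha/\alpha_{s,q}}<1,\qquad K:=\frac{M}{1-\theta}.$$

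**Theorem 2 (Moments of SGD).** *Under the conditions of Theorem 1,*

$$
\|\beta_k^\circ-\beta^*\|\le K\sqrt{\frac{p\alpha}{2\mu}},\qquad
\|\beta_k-\beta^*\|\le K\sqrt{\frac{p\alpha}{2\mu}}+r^{k/2}\|\beta_0-\beta_0^\circ\|.
$$

**Theorem 3 (Moments of ASGD).** *Suppose also that $G$ is three times differentiable, with $\sum_l|\partial_i\partial_j\partial_lG(\beta)|\le T$ for all $i,j,\beta$. Then, for $k\ge1$,*

$$
\|\bar\beta_k-\beta^*\|\le\frac{2K}{\mu(1-\theta^2)}\sqrt{\frac pk}+\frac{2\|\beta_0-\beta_0^\circ\|}{k(1-r)}+\frac{TK^2p\,\alpha\,d^{1-1/s}}{4\mu^2}.
$$

These are counterparts of Theorems 2 and 3 of Li et al. (2025), with the dependence on $\mu$, $T$ and $\theta$ made explicit. Their Theorem 2 requires $\alpha<\alpha_{s,q}/7$, in which case $K\le2M$.

## 4 Sharp Constant in the Contraction Rate

The coefficient $p$ in (2) comes from the scalar Lemma 1 alone. Improving that lemma costs one derivative of a function of one variable.

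**Proposition 1 (Optimal constant).** *Theorem 1 remains true with $p-1$ in place of $p$ throughout (2). If $d\ge2$, it fails in general with any smaller positive constant.*

## 5 Proof Sketches

### 5.1 From Two Numbers to Random Vectors

For $q=s=2$, contraction follows by expanding a square. For other exponents, a one-sided parallelogram law is enough. We first prove it for numbers.

**Lemma 1 (Two-point inequality).** *For all $a,b\in\mathbb R$,*

$$m_p(a+b,a-b)\le(a^2+pb^2)^{1/2}.$$

Both $q$ and $s$ lie between $2$ and $p$. Minkowski's inequality therefore moves the $p$-mean inside $\|\cdot\|$ and the sum of squares outside. This explains why the maximum of $q$ and $s$ appears, and why their order is irrelevant.

**Lemma 2 (Parallelogram inequality).** *For all $X,Y\in\mathcal L^q$,*

$$\|X+Y\|^2+\|X-Y\|^2\le2\|X\|^2+2p\|Y\|^2.$$

### 5.2 From Ascent to Descent

Lemma 2 says that $t\mapsto\|X-tZ\|^2-pt^2\|Z\|^2$ is midpoint concave. A lower bound to the left of zero thus gives an upper bound to the right.

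**Lemma 3 (Reflection).** *Let $X,Z\in\mathcal L^q$ and $\mu\ge0$. If $\|X+tZ\|\ge(1+\mu t)\|X\|$ for all $t>0$, then for all $\alpha>0$,*

$$\|X-\alpha Z\|^2\le(1-2\mu\alpha)\|X\|^2+p\alpha^2\|Z\|^2.$$

For SGD, $X$ is the difference of two points and $Z$ is the difference of their stochastic gradients. The hypothesis says that an ascent step expands distances, which follows from Assumption 2 by Hölder's inequality. The conclusion is one step of (3).

## 6 Conclusions and Discussion

Contraction of SGD in $\ell^s$ reduces to an inequality between two real numbers. The example in Section 7.3 shows that this reduction is natural, since two-point means occur there as exact contraction factors. The proof of Theorem 1 does not use the fact that the update is a gradient, so it applies to any random vector field satisfying the bounds in Assumptions 2 and 3. We have not treated the Fuk–Nagaev inequality or the Gaussian approximation of Li et al. (2025).

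## 7 Technical Appendices

### 7.1 Proofs for Section 2

**Proof of Lemma 1.** The left side is unchanged by changing signs or exchanging $a$ and $b$. Of the two orderings, $|a|\ge|b|$ gives the smaller right side. So assume $a\ge b\ge0$ and, by scaling, $a^2+pb^2=1$. From $t\le e^{t-1}$ and $\cosh t\le e^{t^2/2}$,

$$
\frac{(a+b)^p+(a-b)^p}{2}\le e^{p(a-1)}\cosh(pb)\le e^{p(a-1)+p(1-a^2)/2}=e^{-p(1-a)^2/2}\le1.\qquad\square
$$

**Proof of Lemma 2.** We have

$$
m_p\big(\|X+Y\|,\|X-Y\|\big)\le\big\|m_p(X+Y,X-Y)\big\|\le\big\|(X^2+pY^2)^{1/2}\big\|\le\big(\|X\|^2+p\|Y\|^2\big)^{1/2}.
$$

The first step is Minkowski's integral inequality, $m_p(\|u\|_{L^t},\|v\|_{L^t})\le\|m_p(u,v)\|_{L^t}$ for $1\le t\le p$, used with $t=q$ and then $t=s$. The second is Lemma 1 in each coordinate. The third is the triangle inequality in $L^{q/2}(\ell^{s/2})$. Since $m_2\le m_p$, squaring gives the claim. $\square$

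**Proof of Lemma 3.** Let $h(t)=\|X-tZ\|^2-pt^2\|Z\|^2$ and $\delta=\alpha/n$. Lemma 2, applied to $X-tZ$ and $\delta Z$, gives $h(t+\delta)-h(t)\le h(t)-h(t-\delta)$. Hence each of the $n$ increments between $0$ and $\alpha$ is at most $h(0)-h(-\delta)$. By hypothesis, $\|X+\delta Z\|^2\ge(1+2\mu\delta)\|X\|^2$, so

$$
h(\alpha)-h(0)\le n\{h(0)-h(-\delta)\}\le-2\mu\alpha\|X\|^2+\frac{p\alpha^2}{n}\|Z\|^2.
$$

Let $n\to\infty$. $\square$

**Proof of Theorem 1.** *Contraction.* Fix $\beta,\beta'\in\mathbb R^d$, put $x=\beta-\beta'$, and let $Z\in\mathcal L^q$ have mean $\nabla G(\beta)-\nabla G(\beta')$. For $t>0$, Assumption 2 and Hölder's inequality give

$$
(1+\mu t)|x|_s^s\le\mathbb E\big\langle x^{\odot(s-1)},x+tZ\big\rangle\le|x|_s^{s-1}\|x+tZ\|.
$$

Thus $\|x+tZ\|\ge(1+\mu t)|x|_s$, and Lemma 3 yields

$$
\|x-\alpha Z\|^2\le(1-2\mu\alpha)|x|_s^2+p\alpha^2\|Z\|^2. \tag{4}
$$

Take $Z=\nabla g(\beta,\xi_k)-\nabla g(\beta',\xi_k)$. By Assumption 3, $\|F_k(\beta)-F_k(\beta')\|^2\le r|\beta-\beta'|_s^2$. In particular $r\ge0$, while $r<1$ by (2). Raising to the power $q/2$ and integrating over $(\beta,\beta')$ gives

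$$
\|F_k(U)-F_k(V)\|\le\sqrt r\,\|U-V\|\quad\text{whenever }(U,V)\text{ is independent of }\xi_k. \tag{5}
$$

Iterating proves (3).

*Existence.* Let $B_{k,n}=F_k\circ\cdots\circ F_{k-n+1}(\beta^*)$, with $B_{k,0}=\beta^*$. By (5),

$$\|B_{k,n+1}-B_{k,n}\|\le r^{n/2}\|F_{k-n}(\beta^*)-\beta^*\|=r^{n/2}\alpha M.$$

So $B_{k,n}$ converges in $\mathcal L^q$ to an $\mathcal F_k$-measurable vector $\beta_k^\circ$, whose law $\pi_\alpha$ does not depend on $k$. By (5), the identity $B_{k,n+1}=F_k(B_{k-1,n})$ passes to the limit as $\beta_k^\circ=F_k(\beta_{k-1}^\circ)$. Hence $\pi_\alpha$ is stationary and has a finite $q$-th moment.

*Convergence and uniqueness.* Again by (5), $\|\beta_k-\beta_k^\circ\|\le r^{k/2}\|\beta_0-\beta_0^\circ\|\to0$. Thus $\beta_k\Rightarrow\pi_\alpha$ for every $\beta_0\in\mathbb R^d$. If $\nu$ is any stationary law and $f$ is bounded and continuous, bounded convergence gives

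$$\int f\,d\nu=\int\mathbb E[f(\beta_k)\mid\beta_0=u]\,\nu(du)\longrightarrow\int f\,d\pi_\alpha.$$

Therefore $\nu=\pi_\alpha$. $\square$

### 7.2 Proofs for Section 3

**Proof of Theorem 2.** Use (4) with $x=\beta-\beta^*$ and $Z=\nabla g(\beta,\xi_1)$. Since $\|Z\|\le L|x|_s+M$,

$$\|F_1(\beta)-\beta^*\|^2\le r|x|_s^2+2p\alpha^2LM|x|_s+p\alpha^2M^2.$$

Put $\varepsilon=\|\beta_0^\circ-\beta^*\|<\infty$ and take the $L^{q/2}(\pi_\alpha)$-norm in $\beta$. By stationarity,

$$\varepsilon^2\le r\varepsilon^2+2p\alpha^2LM\varepsilon+p\alpha^2M^2,\qquad\text{that is,}\qquad\varepsilon\le\sqrt{\frac{p\alpha}{2\mu}}\,(L\varepsilon+M).$$

Multiplying by $L$ gives $L\varepsilon\le\theta(L\varepsilon+M)$, so $L\varepsilon+M\le K$. This proves the first bound. The second follows from (5) and the triangle inequality. $\square$

**Proof of Theorem 3.** Write $\rho=\sqrt r$, so that $1-\rho\ge(1-r)/2=\mu\alpha(1-\theta^2)$. Let $\bar\beta_k^\circ=k^{-1}\sum_{i=1}^k\beta_i^\circ$.

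*Initialization.* Summing the bounds from (5) gives

$$\|\bar\beta_k-\bar\beta_k^\circ\|\le\frac{\|\beta_0-\beta_0^\circ\|}{k(1-\rho)}.$$

*Variance.* If $X,D\in\mathcal L^q$ and $\mathbb E[D\mid X]=0$, then $\|X-tD\|\ge\|X\|$ by Jensen's inequality. Lemma 3 with zero drift and $Z=-D$ gives

$$\|X+D\|^2\le\|X\|^2+p\|D\|^2. \tag{6}$$

By (3), the map $u_l(v)=\mathbb E[\beta_l\mid\beta_0=v]$ is $\rho^l$-Lipschitz in $\ell^s$. Hence $\mathbb E[\beta_i^\circ\mid\mathcal F_{i-l}]=u_l(\beta_{i-l}^\circ)$ tends to $\mathbb E\beta_0^\circ$ in $\mathcal L^q$ as $l\to\infty$. Therefore

$$\beta_i^\circ-\mathbb E\beta_0^\circ=\sum_{l\ge0}D_{i,l},\qquad D_{i,l}:=\mathbb E[\beta_i^\circ\mid\mathcal F_{i-l}]-\mathbb E[\beta_i^\circ\mid\mathcal F_{i-l-1}].$$

Here $D_{i,l}=W-\mathbb E[W\mid\mathcal F_{i-l-1}]$ with $W=u_l(\beta_{i-l}^\circ)-u_l(\beta_{i-l-1}^\circ)$. A stationary step has norm at most $\alpha(L\varepsilon+M)\le\alpha K$, so $\|D_{i,l}\|\le2\rho^l\alpha K$. For fixed $l$, the $D_{i,l}$ are martingale differences in $i$, and (6) yields

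$$\|\bar\beta_k^\circ-\mathbb E\beta_0^\circ\|\le\frac1k\sum_{l\ge0}\Big\|\sum_{i=1}^kD_{i,l}\Big\|\le\frac{2\alpha K}{1-\rho}\sqrt{\frac pk}.$$

*Bias.* Let $H=\nabla^2G(\beta^*)$. Apply Assumption 2 to $\beta^*+tv$ and $\beta^*$, and let $t\downarrow0$. Hölder's inequality then gives $|Hv|_s\ge\mu|v|_s$.

A symmetric matrix with absolute row sums at most $T$ has spectral norm at most $T$. Taylor's formula in each coordinate therefore gives

$$|\nabla G(\beta^*+v)-Hv|_s\le\tfrac12Td^{1/s}|v|_2^2\le\tfrac12Td^{1-1/s}|v|_s^2.$$

Set $v=\beta_0^\circ-\beta^*$ and take expectations. Stationarity implies $\mathbb E\nabla G(\beta_0^\circ)=0$, so

$$|\mathbb E\beta_0^\circ-\beta^*|_s\le\frac{Td^{1-1/s}\varepsilon^2}{2\mu}.$$

Insert Theorem 2 and add the three bounds. $\square$

### 7.3 Proofs for Section 4

**Proof of Proposition 1.** For the first claim it suffices to prove Lemma 1 with $(p-1)b^2$ in place of $pb^2$, because Section 7.1 carries this coefficient through unchanged. As before, reduce to $a=1$ and $b\in[0,1]$. Put $\phi(b)=m_p(1+b,1-b)$. For $0<b<1$,

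$$
\phi(b)^{p-1}\phi'(b)=(p-1)\int_0^b\frac{(1+t)^{p-2}+(1-t)^{p-2}}2\,dt\le(p-1)\,b\,\phi(b)^{p-2}.
$$

Indeed, the equality shows that $\phi$ increases, and the integrand is at most $\phi(t)^{p-2}$ by the power mean inequality. Thus $(\phi^2)'(b)\le2(p-1)b$, and $\phi(b)^2\le1+(p-1)b^2$.

For the second claim, let $\xi$ be a uniform random sign and take

$$g(v,\xi)=\tfrac12\mu|v|_2^2+\tfrac12\xi(v_1^2-v_2^2).$$

Assumptions 1–3 hold with this $\mu$ and $L=1+\mu$. One step multiplies the norm of the initial difference by

$$m_t(1-\mu\alpha+\alpha,\;1-\mu\alpha-\alpha),$$

where $t=q$ for the difference $(1,0,\ldots,0)^\top$ and $t=s$ for the difference $(1,1,0,\ldots,0)^\top$. One of these has $t=p$. As $\alpha\to0$, its squared factor is

$$1-2\mu\alpha+(\mu^2+p-1)\alpha^2+O(\alpha^3).$$

Any constant $c$ that can replace $p$ in (2) must therefore satisfy $c(1+\mu)^2\ge\mu^2+p-1$. Letting $\mu\downarrow0$ gives $c\ge p-1$. $\square$
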